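\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,mathrsfs}

\newtheorem*{NPTheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\newcommand{\id}{\mathrm{id}}
\newcommand{\B}{\mathbb{B}}

\title[Metric regularity and topological triviality]{Metric regularity at infinity and topological triviality without splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that, on separable Banach spaces, the submersion theorem and the Ehresmann--Rabier fibration theorem remain true topologically when the kernels of the derivative are not complemented. In particular, every $C^1$ mapping with surjective derivative is affine in suitable local topological coordinates. For $C^1$ mappings with infinite-dimensional kernels, metric regularity at infinity is equivalent to stable topological triviality at infinity. The distance to bifurcation at infinity is the reciprocal of the modulus of regularity up to an absolute factor, and exactly so in Hilbert spaces.
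\end{abstract}

\maketitle

\section{Introduction}

Metric regularity says that the solution set of an equation $F(x)=y$ moves at a bounded speed as $y$ varies; see \cite{DR, Ioffe}. This paper asks whether the solution sets also keep their shape, near a point and near infinity, and how large a perturbation of $F$ is needed to make them bifurcate.

Let $F\colon X\to Y$ be a continuous mapping between Banach spaces. Its \emph{Jelonek set} $J(F)$ consists of the limits of sequences $F(x_k)$ with $\|x_k\|\to\infty$. Following \cite{NP}, call $F$ \emph{metrically regular at} $(\infty,\bar y)$, where $\bar y\in J(F)$, if for some $\kappa>0$ the inequality
\[
\dist\big(x,F^{-1}(y)\big)\le\kappa\,\|y-F(x)\|
\]
holds whenever $\|x\|$ is large and $y$ and $F(x)$ are close to $\bar y$. The infimum of such $\kappa$ is denoted by $\reg F(\infty,\bar y)$. Let $\mathscr F$ consist of the mappings $f\colon X\to Y$ that tend to $0$ at infinity and satisfy
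\[
\lip f(\infty):=\limsup_{\|x\|,\|x'\|\to\infty,\ x\ne x'}\frac{\|f(x)-f(x')\|}{\|x-x'\|}<\infty .
\]
Nguyen and Pham \cite{NP} proved the following counterpart of the radius theorem of Dontchev, Lewis and Rockafellar \cite{DLR}. Their result also covers set-valued mappings.

\begin{NPTheorem}[radius of metric regularity at infinity]
One has
\[
\inf_{f\in\mathscr F}\{\lip f(\infty)\mid F+f\text{ is not metrically regular at }(\infty,\bar y)\}\ge\frac1{\reg F(\infty,\bar y)},
\]
with equality in finite dimensions.
\end{NPTheorem}

Regularity at $(\infty,\bar y)$ forces $F^{-1}(\bar y)$ to be unbounded. Hence $F^{-1}$ is never single-valued near infinity, and the strong regularity considered in \cite[Section~4]{NP} cannot occur. What one may hope for instead is that the solution sets form a product family.

For smooth mappings, such product structures come from the submersion theorem and from the fibration theorems of Earle and Eells \cite{EE} and Rabier \cite{Rabier}; see also \cite{KOS}. These theorems require the kernels $\ker F'(x)$ to be complemented, and the global ones require this uniformly. Metric regularity gives no such splitting: the Lyusternik--Graves theorem needs only the surjectivity of $F'(x)$.

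Without splitting, one has continuous right inverses \cite{Dontchev}, and the solution sets of small Lipschitz perturbations of linear surjections are absolute retracts \cite{Ricceri}. See also \cite{AN} for an implicit function theorem without complements, and \cite{ES, GJM} for recent surjection and covering theorems. To our knowledge, no product structure was known for nonlinear mappings in this setting, even near a point. The difficulty is real: for a quadratic mapping there may be no bi-Lipschitz linearization (Example~\ref{Ex}).

\subsection*{Contributions}
Let $X$ be a separable Banach space. Put $c_X:=1$ if $X$ is a Hilbert space and $c_X:=1/50$ otherwise. We prove the following, with no complementation hypothesis.
\begin{enumerate}[{\rm (i)}]
\item If $F$ is strictly differentiable at $\bar x$ and $F'(\bar x)$ is surjective, then $F(h(x))=F(\bar x)+F'(\bar x)x$ for a local homeomorphism $h$ with $h(0)=\bar x$ (Theorem~\ref{ThmLin}).
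\item If $F$ is $C^1$ and the kernels of its derivatives are infinite-dimensional, then $F$ is a locally trivial fibration over the complement of its generalized critical values (Theorem~\ref{ThmFib}).
\item For such $F$ and every $\bar y\in J(F)$, the infimum of $\lip f(\infty)$ over those $f\in\mathscr F$ for which $F+f$ is not topologically trivial at $(\infty,\bar y)$ lies between
\[
\frac{c_X}{\reg F(\infty,\bar y)}\qquad\text{and}\qquad\frac1{\reg F(\infty,\bar y)}
\]
(Theorem~\ref{ThmRad}).
\end{enumerate}
Finite-dimensional kernels are complemented, so the case omitted in (ii) and (iii) belongs to the setting of the classical theory.

The main tool is Theorem~\ref{ThmHomeo}, which turns fibrewise homotopy equivalences into fibrewise homeomorphisms over an infinite-dimensional base. It is modelled on Ferry's approximation theorem \cite{Ferry}, on Toru\'nczyk's characterization of Hilbert manifolds \cite{Tor, BBMW}, and on the work of Toru\'nczyk and West \cite{TW} on bundles of Hilbert cube manifolds. We borrow ideas from that theory and indicate where, but the proof uses none of its theorems.

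Section~\ref{S2} fixes notation and constructs a retraction onto the solution sets. Section~\ref{S3} proves Theorem~\ref{ThmHomeo}. Statements (i)--(iii) are proved in Section~\ref{S4}, and Section~\ref{S5} lists what remains open.

\section{Preliminaries}\label{S2}

\subsection{Notation and definitions}
We write $\B_\rho(x)$ for an open ball, and $nQ$ for the ball concentric with a ball $Q$ and $n$ times as large. We agree that $1/0=\infty$, $1/\infty=0$ and $\inf\emptyset=\infty$. For a bounded operator $A\colon X\to Y$ put
\[
\sur A:=\sup\{\sigma\ge0\mid \B_\sigma(0)\subset A(\B_1(0))\}=\inf_{\|y^*\|=1}\|A^*y^*\|.
\]
If $\sur A>1/\kappa$, the Bartle--Graves theorem, in the form of \cite[Proposition~7.2]{Michael}, provides a continuous $S\colon Y\to X$ with
\begin{equation}\label{BG}
AS(y)=y\quad\text{and}\quad\|S(y)\|\le\kappa\|y\|\qquad\text{for all }y\in Y.
\end{equation}
If $X$ is a Hilbert space, $S$ can be taken linear with values in $(\ker A)^\perp$.

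We use partitions of unity freely, together with the following standard facts; see \cite{Dug, Kechris}. A continuous mapping from a closed subset of a metric space into a convex subset of a Banach space extends continuously. Every Polish space embeds as a closed subset of $[0,\infty)^{\mathbb N}$ and of $\ell_2$. For every open cover of a metrizable space there is a continuous pseudometric whose unit balls refine the cover.

A \emph{space over $Y$} is a metrizable space with a continuous mapping to $Y$. A continuous mapping or homotopy between such spaces is \emph{fibred} if it commutes with the mappings to $Y$. The \emph{tracks} of a homotopy are the paths traced by individual points. All pseudometrics below are continuous.

\begin{definition}
Let $d$ be a pseudometric on $N$. A fibred mapping $g\colon M\to N$ is a \emph{$d$-equivalence} if there are a fibred mapping $u\colon N\to M$ and fibred homotopies $\id_N\simeq gu$ and $\id_M\simeq ug$ such that the tracks of the first, and the $g$-images of the tracks of the second, have $d$-diameter at most $1$.
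\end{definition}

\begin{definition}
A space $Z$ over $Y$ is \emph{good} if it is Polish and every fibred mapping into $Z$, defined on a closed subset of a space over $Y$, has a fibred extension to a neighborhood of that subset.
\end{definition}

\subsection{Admissible mappings}

\begin{definition}
Let $U$ be an open subset of a separable Banach space $X$, and let $F\colon U\to Y$. A \emph{chart} consists of an open set $O\subset U$, a bounded operator $A$ with $\dim\ker A=\infty$, a continuous mapping $S$ and numbers $\kappa,\lambda$ such that \eqref{BG} holds, $F-A$ is $\lambda$-Lipschitz on $O$, and either
\begin{enumerate}[{\rm (a)}]
\item $\kappa\lambda\le 1/50$, or
\item $\kappa\lambda<1$, $X$ is a Hilbert space and $S(Y)\subset(\ker A)^\perp$.
\end{enumerate}
If the charts cover $U$, we call $F$ \emph{admissible}, and we call $U$ an admissible space over $Y$.
\end{definition}

For such $F$, choose continuous functions $\theta\colon U\to(0,1)$ and $k\colon U\to(0,\infty)$ such that each $x$ lies in a chart with $\kappa\lambda<\theta(x)$ and $\kappa<k(x)$. The next construction is the usual pseudo-gradient flow. The symbol $D^+$ denotes the upper right Dini derivative.

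\begin{proposition}[retraction onto the solution sets]\label{Flow}
To each $(x,y)\in U\times Y$ one can assign a curve $x(t)$ in $U$ with $x(0)=x$ such that, for all $w\in Y$,
\begin{align}
\|\dot x(t)\|&\le k(x(t))\,\|F(x(t))-y\|,\label{speed}\\
D^+\|F(x(t))-w\|&\le\|y-w\|-\|F(x(t))-w\|+\theta(x(t))\|F(x(t))-y\|.\label{dini}
\end{align}
Let $T$ be the set of pairs whose curve exists for all $t\ge0$ and has a limit $r(x,y):=x(\infty)$ in $U$. Then:
\begin{enumerate}[{\rm (i)}]
\item If the curve stays in a subset of $U$ that is closed in $X$, and on which $\sup k<\infty$ and $\sup\theta<1$, then $(x,y)\in T$.
\item $T$ is an open neighborhood of $\gph F$, the mapping $r$ is continuous, $F(r(x,y))=y$ and $r(x,F(x))=x$.
\item Regard $T$ as a space over $Y$ by $(x,y)\mapsto y$. For every open $V\subset Y$, the mapping $r\colon T\cap(U\times V)\to F^{-1}(V)$ is a $d$-equivalence for every $d$.
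\end{enumerate}
\end{proposition}

\begin{proof}
The quantity
\[
\Delta(x;v,z):=\limsup_{x'\to x,\ s\downarrow0}\Big\|\frac{F(x'+sv)-F(x')}{s}-z\Big\|
\]
is sublinear in $(v,z)$ and upper semicontinuous in $(x,z)$. If $z:=y-F(x)\neq0$, then the vector $v:=S(z)$ from a suitable chart satisfies
\[
\Delta(x;v,z)<\theta(x)\|z\|,\qquad\|v\|<k(x)\|z\|.
\]
These conditions are convex in $v$ and open in $(x,y)$. A partition of unity gives a locally Lipschitz field $v(x,y)$ satisfying them on $(U\times Y)\setminus\gph F$. Let $x(t)$ be the maximal solution of $\dot x=v(x,y)$, and let it be constant if $y=F(x)$. Then \eqref{speed} is clear, and \eqref{dini} follows from the convexity of the norm.

The residual $\|F(x(t))-y\|$ decays at a logarithmic rate between $1-\theta(x(t))$ and $2$. In particular it does not reach zero in finite time. Under the hypothesis of (i), the curve has finite length and so converges in $U$. By maximality it exists for all $t\ge0$, which proves (i). For any pair in $T$ the residual tends to zero, so $F(r(x,y))=y$.

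By the same estimates, each point of $\gph F$ has a neighborhood contained in $T$, on which the lengths of the curves are bounded by a constant times the initial residual. For $(x,y)\in T$, the pair $(x(t),y)$ enters arbitrarily small neighborhoods of this kind in finite time. Continuous dependence on initial data now shows that $T$ is open and that $(x,y,t)\mapsto(x(t),y)$ is continuous from $T\times[0,\infty]$ to $T$. This proves (ii). The mapping $r$ is constant along the tracks of this homotopy, which proves (iii) with $u(x):=(x,F(x))$.
\end{proof}

We record two consequences. First, $U$ is good: extend a given mapping with values in $X$ and correct it by $r$. Second, nearby points $x,x'$ with $F(x)=F(x')$ are joined within their fibre by the \emph{segment}
\[
s\mapsto r\big((1-s)x+sx',F(x)\big),\qquad s\in[0,1].
\]
We say that $x$ and $x'$ are \emph{$d$-near} if their segment is defined and has $d$-diameter less than $1$. This is an open condition on pairs in a common fibre, and it holds when $x=x'$.

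\section{Fibrewise homeomorphisms}\label{S3}

\begin{theorem}[approximation by fibred homeomorphisms]\label{ThmHomeo}
There is an absolute constant $K$ with the following property. Let $M$ and $N$ be admissible spaces over $Y$, and let $g\colon M\to N$ be a $d$-equivalence. Then there is a fibred homeomorphism $h\colon M\to N$ with $d(h(x),g(x))\le K$ for all $x\in M$.
\end{theorem}

We shall show that $g$ has an approximate inverse which is an arbitrarily fine equivalence, and then iterate. This takes five propositions. In them $F\colon U\to Y$ is admissible. The first uses the kernel to record the value of a function in a way that survives the correction back to the fibre.

\begin{proposition}\label{Record}
Let $Q$ be a ball such that $4Q$ lies in a chart. Let $W$ be metrizable, let $x\colon W\to U$, $\omega\colon W\to[0,\infty)$ and $\chi\colon W\to[0,1]$ be continuous, and let $\alpha>0$. Then there are $\eta>0$ and a continuous $x'\colon W\to U$ such that:
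\begin{enumerate}[{\rm (i)}]
\item $Fx'=Fx$, $\|x'-x\|\le\alpha\chi$, and $x'=x$ outside $x^{-1}(3Q)$;
\item $\|x'(w)-x'(w')\|\ge\eta$ whenever $x(w),x(w')\in2Q$, $\chi(w)=\chi(w')=1$ and $|\omega(w)-\omega(w')|>2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take finite-dimensional subspaces $E_0\subset E_1\subset\cdots$ with dense union in $X$. We choose a biorthogonal system $(v_{ij},v^*_{ij})_{i,j\ge0}$ with
\[
v_{ij}\in\ker A,\qquad\|v_{ij}\|=1,\qquad\|v^*_{ij}\|\le3,\qquad v^*_{ij}|_{E_i}=0,
\]
by induction along an enumeration of the pairs. The vectors of $\ker A$ annihilated by the earlier functionals form an infinite-dimensional space. By the Riesz lemma, this space contains infinitely many unit vectors at mutual distances at least $0.9$. By compactness, one of them has distance at least $1/3$ from the span of $E_i$ and the earlier vectors. Call it $v_{ij}$, and obtain $v_{ij}^*$ from the Hahn--Banach theorem. In case (b) we take $v_{ij}$ orthogonal to that span, and $v_{ij}^*:=\langle v_{ij},\cdot\rangle$.

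Fix a small $\varepsilon>0$. A partition of unity gives a continuous $m\colon W\to[0,\infty)$ with $\dist(x(w),E_{\lfloor m(w)\rfloor})<\varepsilon/100$. With $a_i(t):=\max\{0,1-|t-i|\}$, put
\[
v(w):=\sum_{i,j}a_i(m(w))\,a_j(\omega(w))\,v_{ij},
\]
so that $\|v(w)\|\le1$. Let $\psi\colon X\to[0,1]$ be continuous, equal to $1$ on $2Q$ and supported in $3Q$. On $x^{-1}(3Q)$ define
\[
z_0:=x+\varepsilon\chi\,\psi(x)\,v,\qquad z_{l+1}:=z_l+S\big(F(x)-F(z_l)\big).
\]
The initial residual $\|F(x)-F(z_0)\|$ is at most $\lambda\varepsilon\chi\psi(x)$, and each step multiplies the residual by at most $\kappa\lambda$. For small $\varepsilon$ the iterates therefore stay in $4Q$ and converge uniformly to a mapping $x'$ with
\[
Fx'=Fx,\qquad\|x'-z_0\|\le\frac{\kappa\lambda}{1-\kappa\lambda}\,\varepsilon\chi\psi(x).
\]
Set $x':=x$ elsewhere. Then (i) holds for small $\varepsilon$.

Let $w,w'$ be as in (ii), say with $m(w)\ge m(w')$. Choose $i,j$ with $a_i(m(w))\ge1/2$ and $a_j(\omega(w))\ge1/2$. Then $v^*_{ij}(v(w))\ge1/4$ and $v^*_{ij}(v(w'))=0$. Moreover, both $x(w)$ and $x(w')$ are within $\varepsilon/100$ of $E_i$. In case (a) this gives
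\[
\|x'(w)-x'(w')\|\ge\frac\varepsilon{12}-\frac{2\varepsilon}{100}-\frac{2\varepsilon}{49}>\frac{\varepsilon}{50}.
\]
In case (b) the functional $v^*_{ij}$ annihilates $x'-z_0$, so the term $2\varepsilon/49$ is not needed. We may take $\eta:=\varepsilon/50$.
\end{proof}

The second conclusion of the next result is a fibred form of the strong $Z$-set property of \cite{BBMW}.

\begin{proposition}[closed embeddings]\label{Embed}
Let $C$ be a Polish space over $Y$, let $p\colon C\to U$ be fibred, and let $d$ be a pseudometric on $U$. Then there is a fibred closed embedding $e\colon C\to U$ such that $e(c)$ is $d$-near $p(c)$ for all $c$. Moreover, there is a fibred homotopy $H\colon U\times[0,1]\to U$ with $H(x,0)=x$ such that
\begin{equation}\label{push}
H(x_n,t_n)\to a\in e(C)\quad\Longrightarrow\quad t_n\to0\ \text{ and }\ x_n\to a.
\end{equation}
\end{proposition}

\begin{proof}
Choose a positive $1$-Lipschitz function $\delta$ on $U$ such that $\cl\B_{\delta(x)}(x)\subset U$, and such that every point of this ball in the fibre of $x$ is $d$-near $x$. Cover $U$ by countably many balls $Q$ such that $4Q$ lies in a chart and $\inf_{3Q}\delta>0$. Let $(\beta_j)\colon C\to[0,\infty)^{\mathbb N}$ be a closed embedding.

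Put $W:=C\sqcup(U\times[0,1])$. Let $z_0\colon W\to U$ be $p$ on the first part and the projection on the second. Consider the functions $\omega$ that vanish on the second part and are equal on $C$ either to $3$ or to $n\beta_j$, with $n,j\in\mathbb N$. Consider also the functions $\chi$ equal to $1$ on $C$ and to $\min\{1,nt\}$ on $U\times[0,1]$, with $n\ge1$. Enumerate all the triples as $(Q_l,\omega_l,\chi_l)$, $l\ge1$.

Obtain $z_l$ and $\eta_l$ from $z_{l-1}$ by Proposition~\ref{Record}, using the $l$-th triple. Choose the tolerances $\alpha_l$ successively so small that $\alpha_l\chi_l(x,t)\le2^{-l}t$ and
\[
\alpha_l\le2^{-l-1}\inf_{3Q_l}\delta,\qquad
\sum_{i\ge l}\alpha_i<\text{the radius of }Q_l,\qquad
\sum_{i>l}\alpha_i\le\frac{\eta_l}4 .
\]
By induction, $\|z_l-z_0\|\le(1-2^{-l})\delta(z_0)$. Hence the $z_l$ converge uniformly to a fibred mapping $z\colon W\to U$ that is pointwise $d$-near $z_0$. Let $e$ and $H$ be its restrictions to the two parts. Then $\|H(x,t)-x\|\le t$. Furthermore, if $z(w),z(w')\in Q_l$ and $\chi_l(w)=\chi_l(w')=1$, then
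\begin{equation}\label{sep}
\|z(w)-z(w')\|<\eta_l/2\quad\Longrightarrow\quad|\omega_l(w)-\omega_l(w')|\le2 .
\end{equation}

If $e(c_i)$ converges in $U$, then \eqref{sep}, applied to the functions $n\beta_j$, shows that $(\beta_j(c_i))_i$ is Cauchy for every $j$. Thus $c_i$ converges, and $e$ is a closed embedding. Finally, \eqref{sep} applied to the function equal to $3$ on $C$ gives $t_n\to0$ in \eqref{push}. Then $x_n\to a$, because $\|H(x_n,t_n)-x_n\|\le t_n$.
\end{proof}

\begin{definition}
A space $C$ over $Y$ \emph{collapses} to a subspace $Z$ if there is a fibred homotopy $(c,t)\mapsto c|t$ from $C\times[0,\infty]$ to $C$ such that
\[
(c|t)|t'=c|\min\{t,t'\},
\]
$c\mapsto c|0$ is a retraction onto $Z$, and, for some finite $t_C$, one has $c|t=c$ for all $c$ and all $t\ge t_C$.
\end{definition}

Note that the retraction of a collapse is constant along its tracks. The next proposition reverses a collapse. Its idea is to spread the parameter $t$ over a slowly shrinking family of neighborhoods of an embedded copy of $C$. This is a homotopical variant of the shrinking arguments of Edwards and Toru\'nczyk; cf.\ \cite{Tor}.

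\begin{proposition}[reversing a collapse]\label{Reverse}
Let a good space $C$ collapse to $U$, with retraction $p$, and let $d$ be a pseudometric on $C$. Then there are fibred mappings $e\colon C\to U$ and $\varphi\colon U\to C$ such that $\varphi e=\id_C$ and $d(p\varphi(x),x)\le1$ for all $x\in U$. Moreover, there is a fibred homotopy $\id_U\simeq e\varphi$ whose tracks have $\varphi$-images of $d$-diameter at most $1$.
\end{proposition}

\begin{proof}
After rescaling $d$, it suffices to bound these diameters by $16$.

\emph{Step 1: an embedding and a left inverse.}
Choose a pseudometric $d_1\ge d$ on $U$ such that points of a common fibre at $d_1$-distance at most $2$ are $d$-near. Apply Proposition~\ref{Embed} to $p$ and $d_1$, obtaining $e$ and $H$. Put $\Sigma:=e(C)$.

Since $C$ is good, $e^{-1}$ extends to a fibred mapping $\xi_0\colon O\to C$ on an open set $O\supset\Sigma$. Shrink $O$ so that $x$ is $d_1$-near $p\xi_0(x)$ for $x\in O$. For such $x$, consider the path in $C$ that follows the segment from $x$ to $p\xi_0(x)$ and then the track $\xi_0(x)|t$ up to $\xi_0(x)$. Parametrize it by $[0,1]$. Let $\xi(x)$ be its point with parameter $\psi(x)$, where $\psi$ is a Urysohn function equal to $1$ on $\Sigma$ and supported in $O$. Put $\xi(x):=x$ outside $O$. Then $\xi\colon U\to C$ is fibred, and
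\begin{equation}\label{xi}
\xi e=\id_C,\qquad d_1(p\xi(x),x)\le1 .
\end{equation}
It follows that $d_1(e\xi(x),x)\le2$. Hence the segment $\gamma_s(x)$, $s\in[0,1]$, from $x$ to $e\xi(x)$ is defined and has $d$-diameter less than $1$. It is constant when $x\in\Sigma$.

Choose a continuous $m\colon C\to[1,\infty)$ such that $d(c|t,c|t')\le1$ whenever $|t-t'|\le1/m(c)$. For $n\in[0,\infty]$ put
\[
c[n]:=c\,\big|\,\frac n{m(c)},\qquad d^*(c,c'):=\max_{n\in[0,\infty]}d(c[n],c'[n]).
\]
Then $d^*$ is a continuous pseudometric, and $d(c[n],c[n'])\le2$ whenever $|n-n'|\le2$.

\emph{Step 2: a depth function.}
The set
\[
O_0:=\{x\in U\mid d^*(\xi\gamma_s(x),\xi(x))<1\text{ for all }s\in[0,1]\}
\]
is open and contains $\Sigma$. Choose a continuous $\tau_0\colon U\to(0,1]$ such that $d^*(\xi H(x,t),\xi(x))\le1$ for $t\le\tau_0(x)$. We construct open sets $O_j\supset\Sigma$ and continuous functions $0<\tau_{j+1}\le\tau_j/2$ such that:
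\begin{enumerate}[{\rm (d1)}]
\item $\cl O_{j+1}\subset O_j$, $\ \gamma_s(O_{j+1})\subset O_j$ for all $s$, and $\dist(\cdot,\Sigma)<2^{-j}$ on $O_{j+1}$;
\item if $H(x,t)\in O_{j+1}$, then $x\in O_j$ and $t<\tau_j(x)$;
\item if $x\in O_{j+1}$ and $t\le\tau_{j+1}(x)$, then $H(x,t)\in O_j$.
\end{enumerate}
Suppose that $O_j$ and $\tau_j$ are given. By \eqref{push}, the closure of the set
\[
\{H(x,t)\mid x\notin O_j\text{ or }t\ge\tau_j(x)\}
\]
misses $\Sigma$. So a sufficiently small $O_{j+1}$ satisfies (d1) and (d2). A sufficiently small $\tau_{j+1}$ then satisfies (d3).

Let $\nu:=\sum_{j\ge0}\psi_j$, where $\psi_j$ is a Urysohn function equal to $1$ on $O_{j+1}$ and to $0$ outside $O_j$. Then $\nu\colon U\to[0,\infty]$ is continuous and is infinite exactly on $\Sigma$. Also $\nu\ge j$ on $O_j$ and $\nu\le j$ outside $O_j$. Define $\tau_n$ for real $n\ge0$ by linear interpolation, let $\tau_\infty:=0$, and put $P(x,n):=H(x,\tau_n(x))$.

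If $\min\{\nu(x),n\}>j+1$, then $\nu(P(x,n))\ge j$ by (d3). If $\nu(P(x,n))>j+1$, then $\min\{\nu(x),n\}\ge j$ by (d2). Therefore
\begin{equation}\label{depth}
\min\{\nu(x),n\}-2\ \le\ \nu(P(x,n))\ \le\ \min\{\nu(x),n\}+2 .
\end{equation}
In the same way, (d1) gives $\nu(\gamma_s(x))\ge\nu(x)-2$.

\emph{Step 3: the mapping and the homotopy.}
Define
\[
\varphi(x):=\xi(x)[\nu(x)].
\]
Then $\varphi e=\id_C$ and $p\varphi=p\xi$, so \eqref{xi} gives $d(p\varphi(x),x)\le1$. By \eqref{depth} and the choice of $\tau_0$,
\begin{equation}\label{key}
d\big(\varphi(P(x,n)),\ \xi(x)[\min\{\nu(x),n\}]\big)\le3\qquad\text{for all }x\in U,\ n\in[0,\infty].
\end{equation}

Fix $x$ and write $n:=\nu(x)$, $c:=\xi(x)$ and $t_0:=n/m(c)$, so that $\varphi(x)=c|t_0$. We join $x$ to $e\varphi(x)$ by four consecutive paths.
\begin{enumerate}[{\rm (1)}]
\item The path $P(x,n+s)$, with $s$ running from $\infty$ to $0$. By \eqref{key}, its $\varphi$-image is within $3$ of $\varphi(x)$.

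\item The path $P(\gamma_s(x),n)$, $s\in[0,1]$. Since $\nu(\gamma_s(x))\ge n-2$, its $\varphi$-image is within $5$ of $\xi(\gamma_s(x))[n]$. If $x\in O_0$, the latter point is within $1$ of $\varphi(x)$. Otherwise $n=0$, and that point is $p\xi(\gamma_s(x))$, which by \eqref{xi} is within $3$ of $p\xi(x)=\varphi(x)$.

\item The path $P\big(e(c|t),\,t_0m(c|t)\big)$, where $t=t_0+s$ and $s$ runs from $\infty$ to $0$. Recall that $\nu=\infty$ on $\Sigma$ and $\xi e=\id_C$. By \eqref{key}, the $\varphi$-image is within $3$ of $(c|t)|t_0=\varphi(x)$.

\item The path $P\big(e\varphi(x),\,(t_0+s)m(\varphi(x))\big)$, with $s$ running from $0$ to $\infty$. Its $\varphi$-image is within $3$ of $\varphi(x)|(t_0+s)=\varphi(x)$.
\end{enumerate}
These paths stay in the fibre of $x$. They are jointly continuous in $(x,s)$, including at points of $\Sigma$, where they are constant. Their $\varphi$-images stay within $8$ of $\varphi(x)$, as required.
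\end{proof}

We need a supply of collapses. Let $Z$ and $L$ be good, let $j\colon L\to Z$ be a fibred closed embedding, and let $B\ni0$ be a closed convex subset of a separable Banach space. The space obtained by gluing $L\times B$ to $Z$ along $(a,0)\sim j(a)$ is called an \emph{expansion} of $Z$.

\begin{proposition}\label{Expand}
A space obtained from a good space $Z_0$ by finitely many expansions is good and collapses to $Z_0$. The retraction is the composition of the retractions $(a,b)\mapsto j(a)$.
\end{proposition}

\begin{proof}
The space $L\times B$ is good. So it is enough, for the first claim, to consider two good spaces $Z_1,Z_2$ glued along a common closed good subspace. Their union is Polish, and the usual proof for neighborhood retracts applies, as follows.

Let $f\colon S_0\to Z_1\cup Z_2$ be fibred, with $S_0$ closed in $S$. Put $S_i:=f^{-1}(Z_i)$ and $T_i:=\{s\mid\dist(s,S_i)\le\dist(s,S_{3-i})\}$. Extend $f$ from $S_1\cap S_2$ to a closed neighborhood $W$ of this set in $T_1\cap T_2$, with values in $Z_1\cap Z_2$. Then extend from $S_i\cup W$ to a neighborhood in $T_i$, with values in $Z_i$. The two extensions fit together near $S_0$.

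Suppose now that $Z$ collapses to $Z_0$. Extend the collapse to $L\times B$ by setting $(a,b)|t:=j(a)|t$ for $t\le t_Z$, and $(a,b)|(t_Z+s):=(a,b_s)$ for $s\ge0$. Here $b_s$ is the radial retraction of $b$ to the ball of radius $s/(1-s)$ if $s<1$, and $b_s:=b$ if $s\ge1$. This is again a collapse.
\end{proof}

The last ingredient is the infinite mapping telescope trick, whose use with control goes back to \cite{Ferry}.

\begin{proposition}[fine approximate inverses]\label{Step}
There is an absolute constant $K_0$ with the following property. Let $g\colon M\to N$ be a $d$-equivalence between admissible spaces, and let $d'$ be any pseudometric on $M$. Then there is a $d'$-equivalence $g'\colon N\to M$ with $d(gg'(x),x)\le K_0$ for all $x\in N$.
\end{proposition}

\begin{proof}
We construct a good space $C$ that collapses both to $N$ and to $M$.

\emph{Step 1: the space $C$.}
Let $u$ be the homotopy inverse of $g$. By Proposition~\ref{Embed}, choose a fibred closed embedding $\tilde u\colon N\to M$ that is near $u$ for the pseudometric $d(g\,\cdot,g\,\cdot)$. Then choose a fibred closed embedding $\tilde g\colon M\to N$ that is near $g$ for $d+d(g\tilde u\,\cdot,g\tilde u\,\cdot)$.

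For even $i\ge0$ put $Z_i:=N$ and $f_i:=\tilde u$. For odd $i$ put $Z_i:=M$ and $f_i:=\tilde g$. The \emph{label} of $z\in N$ is $z$, and the label of $z\in M$ is $g(z)$. The concatenations
\[
\id_N\simeq gu\simeq g\tilde u\simeq\tilde g\tilde u,\qquad\id_M\simeq ug\simeq\tilde ug\simeq\tilde u\tilde g
\]
give fibred homotopies $G_i\colon Z_i\times[0,1]\to Z_i$ from the identity to $f_{i+1}f_i$. We make them stationary near both ends. Applying $f_i$, or moving along a track of $G_i$, changes labels by at most $3$ in the pseudometric $d$.

Start with two \emph{rails}: the even rail $N\times[0,\infty)$ and the odd rail $M\times[1,\infty)$. For each $i\ge0$ attach three pieces.
\begin{itemize}
\item The \emph{block} $B_i:=Z_i\times[i+1,i+2]\times\ell_2$ is glued along $Z_i\times[i+1,i+2]\times\{0\}$ to the rail of the same parity as $i$.
\item The \emph{edge} $E_i:=Z_i\times[0,1]$ has its initial point $(z,0)$ glued to $(z,i)$ on that rail. Its terminal point $(z,1)$ is glued to $(f_i(z),i+1)$ on the other rail.
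\item The \emph{square} $\Pi_i:=Z_i\times[0,1]^2$ is glued along its boundary. For $z\in Z_i$, its four sides follow the rail segment $\{z\}\times[i,i+1]$, then the path
\[
s\mapsto\big(G_i(z,s),\ i+1+s,\ s(1-s)\mu_i(z)\big)\in B_i,
\]
then $\{f_i(z)\}\times[0,1]\subset E_{i+1}$ backwards, and finally $\{z\}\times[0,1]\subset E_i$ backwards. Here $\mu_i\colon Z_i\to\ell_2$ is a closed embedding.
\end{itemize}
The attaching mapping of $\Pi_i$ is a fibred closed embedding. Only the second side needs a comment. There, $s$ is recovered from the middle coordinate. For $s$ away from $0$ and $1$, the point $z$ is recovered from $\mu_i(z)$. For $s$ near $0$ or $1$, it is recovered from the first coordinate, since $G_i$ is stationary there and $f_{i+1}f_i$ is a closed embedding. Let $C$ be the resulting space over $Y$.

\emph{Step 2: two collapses.}
Fix one of the rails, and call an index $i$ \emph{own} if it has the parity of that rail and \emph{foreign} otherwise. The rail is an expansion of its initial copy of $N$ or $M$. All of $C$ is built from it in the following order.
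\begin{enumerate}[{\rm (1)}]
\item Attach the own blocks along their rail segments.
\item Attach the foreign edges along their terminal ends. Their initial ends create the levels $Z_i\times\{i\}$ of the other rail.
\item Attach each own square $\Pi_i$ along its three sides other than $E_i$. This creates the own edges.
\item Attach each foreign block $B_i$ along $Z_i\times\{i+2\}\times\{0\}$. This creates the segments $Z_i\times[i+1,i+2]$ of the other rail.
\item Attach each foreign square along its three sides other than the rail segment. This creates the rest of the other rail.
\end{enumerate}
A square with three of its sides is homeomorphic, as a pair, to $([0,1]^2,[0,1]\times\{0\})$. We split each of (3) and (5) into two stages according to $i$ modulo $4$. In each stage the attaching sets are then disjoint and locally finite, so each stage is a single expansion.

By Proposition~\ref{Expand}, $C$ is good and collapses to $N=N\times\{0\}$ and to $M=M\times\{1\}$. Let $p\colon C\to N$ and $q\colon C\to M$ be the retractions.

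Label a point of a piece or a rail by the label of its first coordinate. A point of $C$ belongs to a bounded number of pieces, and each gluing changes labels by at most $3$. Each of $p$ and $q$ is a composition of eight retractions, and each of these preserves the first coordinate in the piece being retracted. Hence, for an absolute constant $K_1$,
\begin{equation}\label{label}
d(gq(c),p(c))\le K_1\qquad\text{for all }c\in C.
\end{equation}

\emph{Step 3: the inverse.}
Apply Proposition~\ref{Reverse} to the collapse onto $N$ and to the pseudometric $d'(q\,\cdot,q\,\cdot)+d(p\,\cdot,p\,\cdot)$. Put $g':=q\varphi$ and $u':=e|_M$. Then $g'u'=\id_M$, and
\[
\id_N\simeq e\varphi\simeq eq\varphi=u'g'.
\]
The tracks of the first homotopy have $g'$-images of $d'$-diameter at most $1$. The second homotopy comes from the collapse onto $M$, and $g'$ is constant on its tracks because $g'e=q$. Thus $g'$ is a $d'$-equivalence. By \eqref{label},
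\[
d(gg'(x),x)\le K_1+d(p\varphi(x),x)\le K_1+1 .\qedhere
\]
\end{proof}

It remains to pass to a limit. The argument is an approximate intertwining, of the kind familiar from Elliott's work on operator algebras.

\begin{proof}[Proof of Theorem~\ref{ThmHomeo}]
Let $Z_i$ be $N$ for even $i$ and $M$ for odd $i$, and fix complete compatible metrics on $M$ and $N$. Put $g_0:=g$ and $d_0:=d$.

Suppose that a $d_i$-equivalence $g_i\colon Z_{i+1}\to Z_i$ is given. Choose a pseudometric $d_{i+1}$ on $Z_{i+1}$ that dominates the complete metric, the pseudometric $d_i(g_i\,\cdot,g_i\,\cdot)$ and, if $i\ge1$, also $2d_{i-1}$. Proposition~\ref{Step} gives a $d_{i+1}$-equivalence $g_{i+1}\colon Z_i\to Z_{i+1}$ with
\begin{equation}\label{inv}
d_i(g_ig_{i+1}(x),x)\le K_0\qquad\text{for all }x\in Z_i.
\end{equation}
Using \eqref{inv} for $i$ and for $i+1$, we obtain pointwise
\[
d_i(g_{i+2},g_i)\le d_i(g_{i+2},g_ig_{i+1}g_{i+2})+d_{i+1}(g_{i+1}g_{i+2},\id)\le2K_0 .
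\]
Since $d_{i+2}\ge2d_i$, the sequences $g_{2j}$ and $g_{2j+1}$ converge uniformly in the complete metrics. Their limits are fibred mappings $h\colon M\to N$ and $h'\colon N\to M$, and $d(h,g)\le4K_0$. By uniform convergence and the continuity of the limits, \eqref{inv} yields $hh'=\id_N$ and $h'h=\id_M$.
\end{proof}

\section{Topological triviality and the radius of bifurcation}\label{S4}

In this section $X$ is a separable Banach space and $Y$ is a nonzero Banach space. Recall that $c_X=1$ if $X$ is a Hilbert space and $c_X=1/50$ otherwise.

\begin{theorem}[submersion theorem without splitting]\label{ThmLin}
Let $A\colon X\to Y$ be a surjective bounded operator.
\begin{enumerate}[{\rm (i)}]
\item If $\dim\ker A=\infty$ and $f\colon X\to Y$ is Lipschitz with constant less than $c_X\sur A$, then $(A+f)\circ h=A$ for some homeomorphism $h$ of $X$.
\item If $F$ is strictly differentiable at $\bar x$ with $F'(\bar x)=A$, then there is a homeomorphism $h$ from a neighborhood of $0$ onto a neighborhood of $\bar x$ such that
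\[
h(0)=\bar x\qquad\text{and}\qquad F(h(x))=F(\bar x)+Ax.
\]
In particular, the level sets of $F$ near $\bar x$ are topological manifolds modelled on $\ker A$.
\end{enumerate}
\end{theorem}

\begin{theorem}[fibration theorem without splitting]\label{ThmFib}
Let $F\colon X\to Y$ be $C^1$, with $\dim\ker F'(x)=\infty$ for all $x$. Suppose that $\bar y$ is not a generalized critical value, that is, no sequence $x_n$ satisfies
\[
F(x_n)\to\bar y\quad\text{and}\quad(1+\|x_n\|)\sur F'(x_n)\to0 .
\]
Then $F\colon F^{-1}(V)\to V$ is a trivial topological fibre bundle for some neighborhood $V$ of $\bar y$.
\end{theorem}

\begin{definition}
A mapping $G\colon X\to Y$ is \emph{trivial at $(\infty,\bar y)$} if there are an open neighborhood $V$ of $\bar y$, a space $Z$ and an open embedding $h\colon Z\times V\to X$ such that $G(h(z,y))=y$, the set $G^{-1}(V)\setminus h(Z\times V)$ is bounded, and the sets $h(\{z\}\times V)$ have uniformly bounded diameters.
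\end{definition}

\begin{theorem}[radius theorem for bifurcation at infinity]\label{ThmRad}
Let $F\colon X\to Y$ be $C^1$, with $\dim\ker F'(x)=\infty$ for all $x$, and let $\bar y\in J(F)$. Put
\[
\mathrm{rad}\,F(\infty,\bar y):=\inf_{f\in\mathscr F}\{\lip f(\infty)\mid F+f\text{ is not trivial at }(\infty,\bar y)\}.
\]
Then
\[
\frac{c_X}{\reg F(\infty,\bar y)}\ \le\ \mathrm{rad}\,F(\infty,\bar y)\ \le\ \frac1{\reg F(\infty,\bar y)} .
\]
Thus $F$ is metrically regular at $(\infty,\bar y)$ if and only if $F+f$ is trivial there for all $f\in\mathscr F$ with $\lip f(\infty)$ small enough. If $X$ is a Hilbert space, the two bounds coincide.
\end{theorem}

All three theorems rest on the following consequence of Section~\ref{S3}.

\begin{proposition}\label{Tube}
Let $F\colon U\to Y$ be admissible, let $T$ and $r$ be as in Proposition~\ref{Flow}, and let $V\subset Y$ be open. Then there is a homeomorphism $h\colon T\cap(U\times V)\to F^{-1}(V)$ with
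\[
F(h(x,y))=y\qquad\text{and}\qquad\|h(x,y)-r(x,y)\|\le1 .
\]
\end{proposition}

\begin{proof}
We may assume that $U\ne\emptyset$. Then $Y$ is separable and $X$ is infinite-dimensional. So the projection to $Y$ is admissible on every open subset of $X\times Y$, with $\lambda=0$. Apply Theorem~\ref{ThmHomeo} to $r$ and $d(x,x'):=K\|x-x'\|$, using Proposition~\ref{Flow}(iii).
\end{proof}

We shall use two estimates. Suppose that $\theta$ is constant, that $F(U)\subset\B_\rho(\bar y)$, and that
\begin{equation}\label{V}
y\in V:=\B_{(1-\theta)\rho/4}(\bar y).
\end{equation}
By \eqref{dini}, the function $a(t):=\|F(x(t))-\bar y\|$ satisfies $D^+a\le(1-\theta)(\rho/2-a)$. Together with \eqref{dini} for $w=y$, this gives
\begin{equation}\label{trap}
a(t)\le\max\{a(0),\rho/2\}<\rho,\qquad\|F(x(t))-y\|\le2\rho\,e^{-(1-\theta)t}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{ThmLin}]
(i) The mapping $A+f$ is admissible on $X$ with a single chart, so $\theta$ and $k$ can be taken constant. By Proposition~\ref{Flow}(i), $T=X\times Y$. Proposition~\ref{Tube} gives a homeomorphism $h_f\colon X\times Y\to X$ with $(A+f)(h_f(x,y))=y$. The same argument for $f=0$ gives $h_0$. Take $h:=h_f\circ h_0^{-1}$.

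(ii) We may assume that $\bar x=0$ and $F(0)=0$. If $\ker A$ is finite-dimensional, apply the inverse function theorem to $(F,\pi)$, where $\pi$ is a bounded projection onto $\ker A$.

Otherwise, let $f$ be the composition of $F-A$ with the radial retraction onto a small closed ball about $0$. This retraction is $2$-Lipschitz, so (i) applies when the ball is small enough. Moreover, $A+f=F$ near $0$. The point $a:=h^{-1}(0)$ lies in $\ker A$, and $x\mapsto h(x+a)$ has the required properties near $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmFib}]
There are $\rho,b>0$ such that $(1+\|x\|)\sur F'(x)>1/b$ on $U:=F^{-1}(\B_\rho(\bar y))$. Taking $A=F'(x)$ near each $x$, we see that $F|_U$ is admissible, with $\theta:=1/2$ and $k(x):=2b(1+\|x\|)$.

Let $V$ be as in \eqref{V}. By \eqref{speed}, \eqref{trap} and Gronwall's inequality, the curve of each $(x,y)\in U\times V$ stays in a closed bounded subset of $X$ contained in $U$. Hence $U\times V\subset T$, and Proposition~\ref{Tube} provides the trivialization.
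\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmRad}]
We first check that
\[
\sigma:=\liminf_{\|x\|\to\infty,\ F(x)\to\bar y}\sur F'(x)=\frac1{\reg F(\infty,\bar y)} .
\]
By the Lyusternik--Graves theorem, the local modulus of regularity of $F$ at $x$ is $1/\sur F'(x)$; see \cite{DR}. Hence $\sigma\ge1/\reg F(\infty,\bar y)$.

Conversely, let $0<\sigma'<\sigma$, let $\|x\|$ be large, and let $y$ and $F(x)$ be close to $\bar y$. Ekeland's principle gives a point $x'$ that minimizes $\|F(\cdot)-y\|+\sigma'\|\cdot-x'\|$ and satisfies
\[
\|F(x')-y\|+\sigma'\|x'-x\|\le\|F(x)-y\|.
\]
Then $\|x'\|$ is large and $F(x')$ is close to $\bar y$, so $\sur F'(x')>\sigma'$. Minimality now forces $F(x')=y$. Thus $\reg F(\infty,\bar y)\le1/\sigma'$.

\emph{The lower bound.}
Let $f\in\mathscr F$ with $\lip f(\infty)<c_X\sigma$, and put $G:=F+f$. Choose $\lambda>\lip f(\infty)$ and $\kappa>1/\sigma$ with $\kappa\lambda<c_X$. Since $f$ vanishes at infinity, for large $R$ and small $\rho$ we have $\sur F'(x)>1/\kappa$ on the open set
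\[
U:=\{x\mid\|x\|>R,\ \|G(x)-\bar y\|<\rho\}.
\]
We may also assume that $G-F'(x)$ is $\lambda$-Lipschitz near each $x\in U$. Hence $G|_U$ is admissible, with constant $\theta$ and $k$.

Let $V$ be as in \eqref{V}. By \eqref{speed} and \eqref{trap}, the curve of each pair in $U\times V$ has length at most $L:=2k\rho/(1-\theta)$. Put $Z:=\{x\in U\mid\|x\|>R+L+1\}$. By \eqref{trap} and Proposition~\ref{Flow}(i), $Z\times V\subset T$.

Proposition~\ref{Tube} gives a fibred homeomorphism $h$ from $T\cap(U\times V)$ onto $U\cap G^{-1}(V)$, and $\|h(x,y)-x\|\le L+1$. Its restriction to $Z\times V$ is an open embedding. The image contains every point of $G^{-1}(V)$ of norm greater than $R+2L+2$. So $G$ is trivial at $(\infty,\bar y)$.

\emph{The upper bound.}
We may assume that $\sigma<\infty$. As in \cite{NP}, we place rank-one bumps along a sequence going to infinity. Choose points $x_n$, $n\ge2$, with
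\[
\|x_{n+1}\|>\|x_n\|+2,\qquad F(x_n)\to\bar y,\qquad\sigma_n:=\sur F'(x_n)\to\sigma.
\]
Choose unit vectors $y_n^*\in Y^*$ and $y_n\in Y$ with $\|F'(x_n)^*y_n^*\|<\sigma_n+1/n$ and $y_n^*(y_n)>1-1/n$. Put $\lambda_n:=(\sigma_n+2/n)/(1-1/n)$, and define
\[
f(x):=-\lambda_n\min\big\{\|x-x_n\|,\ \tfrac1n-\|x-x_n\|\big\}\,y_n\quad\text{for }x\in\B_{1/n}(x_n),
\]
with $f:=0$ outside these disjoint balls. The sum of the bumps with $n\ge n_0$ is Lipschitz on $X$ with constant $\sup_{n\ge n_0}\lambda_n$, as one sees by subdividing line segments. Hence $f\in\mathscr F$ and $\lip f(\infty)\le\sigma$.

The function $y_n^*\circ(F+f)$ has a local maximum at $x_n$, so $F+f$ is not open at $x_n$. On the other hand, $(F+f)(x_n)\to\bar y$, and a mapping trivial at $(\infty,\bar y)$ is open at all distant points whose values are close to $\bar y$. Therefore $F+f$ is not trivial at $(\infty,\bar y)$.
\end{proof}

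The homeomorphism in Theorem~\ref{ThmLin}(ii) cannot in general be taken smooth, or even bi-Lipschitz.

\begin{example}\label{Ex}
Let $q\colon\ell_1\to\ell_2$ be a linear surjection, and define
\[
F\colon\ell_1\times\ell_2\times\mathbb R\to\ell_2,\qquad F(u,v,t):=qu+tv .
\]
The derivative $F'(0)$ is surjective, and its kernel contains $\{0\}\times\ell_2\times\{0\}$. Near a point $(0,0,t)$ with $t\neq0$, the set $F^{-1}(0)$ is the smooth graph $v=-qu/t$ over an open subset of $\ell_1\times\mathbb R$. A bi-Lipschitz linearization at $0$ would therefore embed a ball of $\ell_2$ into $\ell_1\times\mathbb R$ in a bi-Lipschitz way.

Lipschitz mappings from a separable Banach space into a space with the Radon--Nikod\'ym property have points of G\^ateaux differentiability \cite[Chapter~6]{BL}. The derivative at such a point would embed $\ell_2$ linearly into $\ell_1$, which is impossible.
\end{example}

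\section{Conclusions}\label{S5}

On separable Banach spaces, surjectivity of the derivative alone gives the local product structure of the solution sets. For $C^1$ mappings with infinite-dimensional kernels, metric regularity at infinity gives this structure at infinity, and its modulus measures the distance to bifurcation.

Two questions remain. Our proof uses separability in Propositions~\ref{Record} and~\ref{Embed}, and we have not treated nonseparable spaces. Also, the constant $1/50$ has not been optimized, and we do not know whether Theorem~\ref{ThmRad} holds with $c_X=1$ outside Hilbert spaces.

\end{document}
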